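\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{What the largest order statistics reveal about independent and interdependent heterogeneous lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
The lifetime of a $2$-out-of-$n$ system is the second-largest order statistic of its components. Its distribution alone shows neither heterogeneity nor dependence. We ask how much the joint law of the largest order statistics shows. For $n$ independent lifetimes with continuous distribution functions and a common left endpoint, we prove that the joint law of the $r$ largest always determines these functions, up to their order, if and only if $r>n/2$ and $(n,r)\neq(3,2)$. We then consider $n\ge3$ continuous lifetimes with joint distribution function $\psi(\sum_i a_iH(x_i))$, a model that contains every Archimedean sample with identical continuous marginals. Within this model, we find all samples whose two largest order statistics have the joint law of those of some independent sample. Besides independence there are exactly three families, and in each of them an independent sample reproduces all the order statistics. For identical marginals, the only generators are $(1+ct)e^{-t}$, $0\le c\le1/n$, up to scale.
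\\\\
\noindent{\bf Keywords:} Second-largest order statistic; $k$-out-of-$n$ systems; identifiability; Archimedean copula; exponential polynomials.
\\\\
{\bf Mathematics Subject Classification:} 62G30; 62E10; 90B25.

\section{Introduction}

Order statistics are often the only part of a sample that is recorded. If $X_{1:n}\le\cdots\le X_{n:n}$ are the ordered lifetimes of $n$ components, then $X_{n-k+1:n}$ is the lifetime of a $k$-out-of-$n$ system. A maintenance log may give the last few failure times without naming the components that failed, and an auction record may give the highest bids without naming the bidders. We call the joint law of $(X_{n-r+1:n},\dots,X_{n:n})$ the \emph{top-$r$ law} of the sample.

\citet{DK} compared second-largest order statistics in the exponentiated location-scale (ELS) model, in which the components have distribution functions
\begin{equation}\label{els}
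F_i(x)=\left[F_b\left(\frac{x-\lambda_i}{\theta_i}\right)\right]^{\alpha_i},\qquad x>\lambda_i,
\end{equation}
for a baseline $F_b$. They treated independent components and components joined by an Archimedean copula side by side, and in both cases they passed from the components to the system. This suggests the inverse question. Can heterogeneous components be recovered from the upper order statistics, and can an interdependent sample be told apart from an independent heterogeneous one? The second-largest order statistic cannot do this alone. Indeed, $u\mapsto nu^{n-1}-(n-1)u^n$ is a homeomorphism of $[0,1]$, so every continuous law is that of $X_{n-1:n}$ for some independent and identically distributed sample. The first informative object is therefore the top-$2$ law.

Earlier identification results use labels, parametric assumptions or the complete ordered sample. \citet{AG} recovered the parameters of normal and some other components from the law of the maximum. \citet{Mei} recovered component distributions from the system lifetime together with the set of failed components. \citet{AH} identified asymmetric bidders from the transaction price and the identity of the winner. \citet{CLX} used two order statistics in a measurement error model, with observed group identities in the heterogeneous case. Closest to our setting, \citet{Lamy} dispensed with labels: from the distributions of all $n$ order statistics, he obtained the values $F_i(x)$ as the roots of a polynomial. On the dependent side, \citet{Tsi} and \citet{LPQ} showed that independent variables can, under mild conditions, reproduce the lifetime and failure pattern of a series system. For $n=2$, \citet{HL} determined when the joint law of the minimum and maximum comes from an independent pair, and recovered that pair up to interchange.

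We are not aware of work that determines how many unlabelled order statistics are needed. Theorem \ref{th1} and Counterexample \ref{cex} settle this for independent continuous lifetimes with a common left endpoint. The $r$ largest suffice precisely when $r>n/2$, with the single exception $(n,r)=(3,2)$. Thus roughly half of the sample can be discarded, and no smoothness is required. For $n\ge3$, Theorem \ref{th2} lists the Archimedean samples with proportional marginals, as defined in (\ref{model}), whose top-$2$ law is that of an independent sample. The independent sample may have any size and any continuous marginals.

Section 2 collects the preliminary lemmas. Subsection 3.1 treats independent lifetimes, and Subsection 3.2 treats dependent lifetimes. Section 4 concludes.

Unless stated otherwise, lifetimes are nonnegative and have continuous distribution functions, with $F(\infty)=1$. Monotonicity is meant in the weak sense. Powers and products of vectors are taken coordinatewise, and $\bm1=(1,\dots,1)$.

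\section{Background}

\subsection{Upper order statistics}
Write $e_k$ for the $k$th elementary symmetric polynomial. By Newton's identities, $e_1,\dots,e_k$ and the first $k$ power sums determine each other.

\begin{lemma}\label{lemtop}
Let $\bm X$ and $\bm Y$ each consist of $n$ independent lifetimes, with distribution functions $F_j$ and $G_j$. Let $1\le r\le n$ and $d=r-1$. If the top-$r$ laws agree, then $\prod_jF_j=\prod_jG_j=:\Pi$ and
\begin{equation}\label{key}
\sum_{j=1}^n\frac{F_j(y_1)\cdots F_j(y_d)}{F_j(x)^d}=\sum_{j=1}^n\frac{G_j(y_1)\cdots G_j(y_d)}{G_j(x)^d}
\end{equation}
whenever $\Pi(x)>0$ and $y_1,\dots,y_d\in[x,\infty]$. The converse holds if all $2n$ distributions have the same left endpoint.
\end{lemma}
\begin{proof}
The product $\Pi$ is the distribution function of the maximum. Fix $x$ with $\Pi(x)>0$, and let $N(x)$ be the number of $X_j$ exceeding $x$. For a linear combination $h$ of indicators of intervals $(x,y]$, put $z_j=F_j(x)^{-1}\int h\,dF_j$. Independence gives
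\begin{equation}\label{gf}
\mathbb E\Big[1\{N(x)=k\}\prod_{j:X_j>x}h(X_j)\Big]=\Pi(x)\,e_k(z_1,\dots,z_n).
\end{equation}
For $k\le d$, the left side is determined by the top-$r$ law. Conversely, these expectations form the generating function of the counts in disjoint intervals above $x$, on the event $\{N(x)\le d\}=\{X_{n-r+1:n}\le x\}$. When the left endpoints coincide, they therefore determine the top-$r$ law as $x$ varies.

By Newton's identities and polarization, knowing $e_1(\bm z),\dots,e_d(\bm z)$ for all $h$ is equivalent to knowing all sums $\sum_j\prod_{i\le k}(F_j(y_i)/F_j(x)-1)$ with $k\le d$. Since $y_i=x$ is allowed in (\ref{key}), this is equivalent to knowing its left side.
\end{proof}

\subsection{Exponential sums and plane configurations}
An \emph{exponential polynomial} is a finite sum $\sum_lP_l(t)e^{-\gamma_lt}$, where the $P_l$ are nonzero polynomials and the \emph{frequencies} $\gamma_l$ are distinct complex numbers. Part (i) below follows from Rolle's theorem. Part (ii) is contained in the theorem of \citet{Pol} on the directions in which the zeros accumulate; see also \citet{Langer}.

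\begin{lemma}\label{lemexp}
(i) If $w_1,\dots,w_M$ are distinct positive numbers and $c_1,\dots,c_M$ are nonzero reals, then $\sum_jc_jw_j^k=0$ for at most $M-1$ real values of $k$.

(ii) An exponential polynomial with at least two frequencies has infinitely many complex zeros, and they do not all lie on one half-line.
\end{lemma}

The next lemma is of Cayley--Bacharach type; compare \citet{EGH}.

\begin{lemma}\label{lemcb}
Let $d\ge2$, and let $p_j=(w_j,u_j)$, $1\le j\le 2d+1$, be points of the plane that have distinct $w_j$ and are not all collinear. Let $\mathcal R$ be the space of vectors $\bm\rho$ such that $\sum_j\rho_jQ(p_j)=0$ for every polynomial $Q$ of degree at most $d-1$. If some vector of $\mathcal R$ has no zero coordinate, then $\dim\mathcal R\le2$.
\end{lemma}
\begin{proof}
Suppose first that no $d+1$ of the points are collinear. Take any $2d-1$ points, and let $p$ be one of them. List the other $2d-2$ so that those on a common line through $p$ are consecutive. Such a line holds at most $d-1$ of them, so for $1\le i\le d-1$ the line joining the $i$th and the $(i+d-1)$th misses $p$. The product of the equations of these $d-1$ lines vanishes at the listed points but not at $p$. Hence a vector of $\mathcal R$ with two zero coordinates is zero, and $\dim\mathcal R\le2$.

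Now suppose that a line $L=0$ holds at least $d+1$ points, so that between $1$ and $d$ points lie off it. Every $\bm\rho\in\mathcal R$ satisfies the Vandermonde system $\sum_j\rho_jL(p_j)w_j^i=0$, $0\le i\le d-2$. The vector with no zero coordinate shows that exactly $d$ points lie off the line. The system then confines the corresponding coordinates of $\bm\rho$ to a one-dimensional space. If they vanish, the other $d+1$ coordinates satisfy the $d$ independent equations $\sum_j\rho_jw_j^i=0$, $0\le i\le d-1$. Again $\dim\mathcal R\le2$.
\end{proof}

\subsection{Copula}
Let $\psi:[0,\infty]\to[0,1]$ be continuous and decreasing, with $\psi(0)=1$ and $\psi(\infty)=0$, and let $\phi$ be its generalized inverse. Then $\psi(\sum_{i=1}^n\phi(v_i))$ is a copula exactly when $\psi$ is $n$-monotone \citep{MN}. We use two consequences. For $n\ge3$, such a generator is differentiable on $(0,\infty)$. If it is smooth, then $(-1)^k\psi^{(k)}\ge0$ for all $k\le n$.

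An Archimedean sample has \emph{proportional marginals} if
\begin{equation}\label{model}
\mathbb P(X_1\le x_1,\dots,X_n\le x_n)=\psi\Big(\sum_{i=1}^na_iH(x_i)\Big),
\end{equation}
where $H:[0,\infty]\to[0,\infty]$ is continuous and decreasing and the weights $a_i$ are positive. We arrange that $a_1\le\cdots\le a_n$ and $\sum_ia_i=1$. A rescaling of the argument of $\psi$ can be absorbed in $H$.

Every Archimedean sample with a common marginal $F$ has this form, with $a_i=1/n$ and $H=n\phi(F)$. So do two heterogeneous cases of (\ref{els}) with a common location. The first has a common scale, arbitrary shapes and $\psi(t)=\exp(-t^{1/\eta})$, so that $a_i\propto\alpha_i^\eta$. The second has unit shapes, arbitrary scales and $F_b(w)=\psi(1/w)$, so that $a_i\propto\theta_i$.

\section{Identification results}

\subsection{Independent lifetimes}
The first theorem recovers the components to the right of the left endpoint of the maximum. In the ELS model with a baseline that is positive on $(0,\infty)$, this is the range $x\ge\max_i\lambda_i$.

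\begin{theorem}\label{th1}
Let $n/2<r\le n$ and $(n,r)\ne(3,2)$. Let $\bm X$ and $\bm Y$ each consist of $n$ independent lifetimes, with continuous distribution functions $F_j$ and $G_j$, and suppose that their top-$r$ laws agree. Let $\ell$ be the left endpoint of $X_{n:n}$. Then, after a permutation, $F_j=G_j$ on $[\ell,\infty)$ for all $j$. In particular, if the $F_j$ have a common left endpoint, then $F_j=G_j$ everywhere.
\end{theorem}
\begin{proof}
The case $n=1$ is trivial. So let $d=r-1\ge1$, and note that $n\le2d+1$.

\emph{Step 1: relaxing the restriction $y_i\ge x$.} For $x>\ell$, let $W_x\subseteq\mathbb R^{2n}$ be the span of the vectors
\[
\big(F_1(z),\dots,F_n(z),G_1(z),\dots,G_n(z)\big)^{-d},\qquad \ell<z\le x.
\]
These spaces increase with $x$. Hence there is a finite set $B\subset(\ell,\infty)$ such that $W_x$ is constant on each component of $(\ell,\infty)\setminus B$. Call $[a,b]$ \emph{regular} if $\ell<a<b\le\infty$ and $(a,b)$ misses $B$.

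Let $[a,b]$ be regular, $x\in(a,b)$ and $y_1,\dots,y_d>a$. Choose $x'\in(a,b)$ below every $y_i$. By Lemma \ref{lemtop}, the linear functional defined by the $y_i$ in (\ref{key}) vanishes on $W_{x'}=W_x$. So (\ref{key}) holds at $x$. By continuity, it holds for all $x\in[a,b]$ and $y_i\in[a,\infty]$. It also remains true when $F_j$ and $G_j$ are replaced by
\[
f_j=F_j/F_j(b),\qquad f_j^*=G_j/G_j(b).
\]

\emph{Step 2: for $x$ in a regular $[a,b]$, the vector $\bm f^*(x)$ is a rearrangement of $\bm f(x)$.} Use Step 1 with all arguments in $\{x,b\}$. It shows that the two vectors have equal power sums for the exponents $-d,\dots,d$. They also have the same product $\Pi(x)/\Pi(b)$. Since $e_{n-k}(\bm w)=e_n(\bm w)e_k(\bm w^{-1})$, they have the same $e_k$ for $k\le d$ and for $k\ge n-d$. As $n\le2d+1$, this covers every $k$.

\emph{Step 3: adding one point.} Say that the samples \emph{match} on a set $T$ if, after a permutation, $F_j=G_j$ on $T$ for all $j$. Let $[a,b]$ be regular, and suppose that they match on a finite set $T\subset[b,\infty]$ containing $b$ and $\infty$. We claim that they match on $T\cup\{a\}$.

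The vectors $(f_j(y))_{y\in T}$ form the same multiset as the vectors $(f_j^*(y))_{y\in T}$. Choose a linear functional that separates the distinct ones, and denote its values by $v_j$ and $v_j^*$. By Step 2, we may relabel so that $f_j(a)=f_j^*(a)=:w_j$. Because $f_j(\infty)=1/F_j(b)$, the pair $(w_j,v_j)$ determines $F_j$ on $T\cup\{a\}$. Divide the indices into classes according to the value of $w_j$. It suffices to show that, within each class, the $v_j$ and the $v_j^*$ form the same multiset.

Suppose not. Let $l\ge1$ be the least integer such that $\sum_{j\in C}(v_j^l-v_j^{*l})\ne0$ for some class $C$, and let $M$ be the number of such classes. Each of them has at least $l$ members, by Newton's identities. Also $M\ge2$, because the sum over all indices vanishes. Thus $2l\le Ml\le n$, and so $l\le d$. Step 1 with $x=b$ and with $x=a$ gives, by multilinearity,
\[
\sum_jw_j^k\,(v_j^l-v_j^{*l})=0\qquad\text{for integers }0\le k\le d-l\ \text{ and }-d\le k\le-l.
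\]
These are $2(d-l+1)$ distinct exponents. Lemma \ref{lemexp}(i) yields $M\ge2d-2l+3$, whence
\[
2d+1\ge n\ge Ml\ge l(2d-2l+3).
\]
For $2\le l\le d$, the last expression is concave in $l$ and so is at least $\min(4d-2,3d)\ge2d+2$. Therefore $l=1$ and $M=n=2d+1$. In other words, the $w_j$ are distinct and every $c_j:=v_j-v_j^*$ is nonzero. Moreover $d\ge2$, since $(n,r)\ne(3,2)$.

\emph{Step 4: excluding the remaining case.} Let $a'$ be the first point of $(a,b]$ at which two coordinates of $\bm f$ coincide. It exists because $\bm f(b)=\bm1$. By Step 2, on $[a,a')$ both $\bm f$ and $\bm f^*$ have distinct coordinates, so both keep the ordering that they have at $a$. Hence $\bm f=\bm f^*$ on $J=[a,a']\cup\{b\}$, and Step 1 gives
\begin{equation}\label{rel}
\sum_jc_jf_j(x)^{-d}f_j(z_1)\cdots f_j(z_{d-1})=0,\qquad x,z_1,\dots,z_{d-1}\in J.
\end{equation}
In particular, since $d\ge2$,
\begin{equation}\label{rel2}
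\sum_jc_jf_j(x)^{-d}=\sum_jc_jf_j(x)=0,\qquad x\in J.
\end{equation}

For one of the values $\nu=1$ and $\nu=-d$, all the vectors $\bm f(x)^\nu$, $x\in J$, lie in the span of $\bm w^\nu$ and $\bm1$. Indeed, if this fails for $\nu=1$ at some $z\in J$, then the points $(w_j,f_j(z))$ are not collinear. By (\ref{rel}) with $z_i\in\{a,z,b\}$, their space $\mathcal R$ in Lemma \ref{lemcb} contains $\bm c\bm f(x)^{-d}$ for every $x\in J$. That lemma shows that $\mathcal R$ is spanned by $\bm c\bm w^{-d}$ and $\bm c$, which is the assertion for $\nu=-d$.

Write $\bm f(x)^\nu=A(x)\bm w^\nu+D(x)\bm1$, with $A$ and $D$ continuous. We have $(A(a),D(a))=(1,0)$, $A>0$ on $[a,a')$, and $A(a')=0<D(a')$. So $D/A$ takes every value $t\ge0$, and (\ref{rel2}) gives
\[
\sum_jc_j(w_j^\nu+t)^{-\eta}=0\qquad(t\ge0),
\]
where $\eta=d$ if $\nu=1$ and $\eta=1/d$ if $\nu=-d$. Repeated differentiation at $t=0$ contradicts Lemma \ref{lemexp}(i). This proves the claim of Step 3.

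\emph{Step 5: conclusion.} The samples match on $\{\infty\}$. Adding points from right to left, we find that they match on every finite subset of $(\ell,\infty]$ that contains $B\cup\{\infty\}$. Take an increasing sequence of such sets with dense union. One permutation serves for infinitely many of them, and continuity completes the proof.
\end{proof}

Thus, for a common left endpoint, the top-$r$ law in Theorem \ref{th1} fixes the reliability of every $k$-out-of-$n$ system built from the components. The following counterexample shows that, for every other pair $(n,r)$, it does not even fix the distribution of the next order statistic $X_{n-r:n}$.

\begin{counterexample}\label{cex}
Let $F(x)=x/(1+x)$. Take smooth monotone functions $\chi_1,\chi_2$ such that $\chi_1=1$ on $[0,1]$, $\chi_1=0$ on $[2,\infty)$, $\chi_2=0$ on $[0,3]$ and $\chi_2=1$ on $[4,\infty)$. For $u,v\ge0$,
\[
F_{u,v}(x)=F(x)\,\frac{1+v\chi_2(x)}{(1+v)(1+u\chi_1(x))}
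\]
is a distribution function with a smooth positive density on $(0,\infty)$. In each case below, the two samples have the same multiset of $u$'s and the same multiset of $v$'s. So their products $\Pi$ agree, and (\ref{key}) holds if $x\ge2$ or if all $y_i\le3$.

(i) Let $n=2r$. Let $A$ and $A'$ be the sets of roots of $Q(v)=\prod_{i=1}^r(v-i)$ and of $Q+\varepsilon$, for a small $\varepsilon\neq0$. Their power sums agree up to order $r-1$ and differ at order $r$. Take the parameter sets
\[
(\{0\}\times A)\cup(\{1\}\times A')\qquad\text{and}\qquad(\{0\}\times A')\cup(\{1\}\times A).
\]
For $x<2$ and fixed $u$, the summand in (\ref{key}) is a polynomial in $v$ of degree at most $r-1$. So (\ref{key}) holds. For $n>2r$, add $n-2r$ copies of $F$ to both samples.

(ii) Let $(n,r)=(3,2)$, and take $\{(0,2),(1,3),(2,1)\}$ and $\{(0,3),(1,1),(2,2)\}$. For $x<2$ and $y>3$, the summand is $(1+u\chi_1(x))(1+v\chi_2(y))F(y)/F(x)$. Both samples have $\sum uv=5$, so (\ref{key}) holds.

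In both cases the top-$r$ laws agree, by Lemma \ref{lemtop}. For $0<x\le1$, we have $1/F_{u,v}(x)=(1+u)(1+v)/F(x)$. The power sums of the numbers $(1+u)(1+v)$ in the two samples agree below order $r$. At order $r$, they differ by $(2^r-1)(\sum_{A'}v^r-\sum_Av^r)\ne0$ in (i), and they equal $109$ and $113$ in (ii). By (\ref{gf}), the probabilities $\mathbb P(N(x)=r)$ differ. Hence $X_{n-r:n}$ and $Y_{n-r:n}$ have different laws.
\end{counterexample}

For ELS samples with analytic baselines, both the exception $(3,2)$ and the restriction to $[\ell,\infty)$ disappear.

\begin{corollary}\label{cor1}
Let $\bm X$ and $\bm Y$ each consist of $n$ independent ELS lifetimes. Suppose that their baselines, which may differ, are positive and real-analytic on $(0,\infty)$ and tend to $0$ at $0$. If the top-$r$ laws agree for some $r>n/2$, then, after a permutation, $F_j=G_j$ everywhere.
\end{corollary}
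\begin{proof}
Steps 1 and 2 above use only $r>n/2$. With $b=\infty$, they show that $(G_j(x))_j$ is a rearrangement of $(F_j(x))_j$ for all large $x$. One permutation serves for uncountably many $x$. After applying it, analyticity gives $F_j=G_j$ to the right of the larger of their two locations. Both functions then vanish at that point, so the locations are equal.
\end{proof}

\begin{remark}
Continuity cannot be dropped from Theorem \ref{th1}. For Bernoulli variables with distinct parameters $p_j\in(0,1)$, the top-$r$ law depends only on the coefficients of $1,z,\dots,z^{r-1}$ in $\prod_j(1-p_j+p_jz)$. If $r<n$ and $\varepsilon\ne0$ is small, adding $\varepsilon z^r(z-1)$ produces a different product of the same form with the same such coefficients.
\end{remark}

\subsection{Dependent lifetimes}
By Counterexample \ref{cex}, the two largest order statistics do not determine an independent sample of size $n\ge3$. Nevertheless, within the model (\ref{model}), they detect all the dependence that the entire ordered sample can detect.

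\begin{theorem}\label{th2}
Let $n\ge3$, and let $\bm X$ follow (\ref{model}). The following are equivalent.
\begin{itemize}
\item[(i)] The top-$2$ law of $\bm X$ is that of $m$ independent lifetimes, for some $m\ge2$.
\item[(ii)] The top-$n$ law of $\bm X$ is that of $n$ independent lifetimes.
\item[(iii)] After a rescaling of its argument, either $\psi(t)=e^{-t}$ or one of the following holds.
\begin{itemize}
\item[(a)] $\psi(t)=(1+ct)e^{-t}$ with $0<c\le1/n$, and the weights are equal.
\item[(b)] $\psi(t)=(1+c)e^{-t}-ce^{-\kappa t}$ with $\kappa>1$, $c\neq0$ and $-1<c\le1/(\kappa^n-1)$, and the weights are proportional to $1,\kappa,\dots,\kappa^{n-1}$.
\item[(c)] $\psi$ is as in (b) with $c>0$, $n=2p$ is even, and the weights are proportional to $1,1,\kappa,\kappa,\dots,\kappa^{p-1},\kappa^{p-1}$.
\end{itemize}
\end{itemize}
\end{theorem}
\begin{proof}
It is clear that (ii) implies (i).

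\emph{(iii) implies (ii).} The case $\psi(t)=e^{-t}$ is independence. Otherwise, put $U=e^{-a_1H}$, which is a continuous distribution function. The law of the ordered sample depends only on the average of the joint distribution function over permutations of its arguments.

In case (a), the joint distribution function is $n^{-1}\sum_iV(x_i)\prod_{k\ne i}U(x_k)$, where $V=U(1-nc\log U)$. We take independent lifetimes with distribution functions $V,U,\dots,U$.

In case (b), it is $(1+c)\prod_iU(x_i)^{\kappa^{i-1}}-c\prod_iU(x_i)^{\kappa^i}$. After a cyclic permutation of the variables in the second product, the two products share $n-1$ factors. We take
\[
(1+c)U-cU^{\kappa^n},\quad U^\kappa,\ \dots,\ U^{\kappa^{n-1}}.
\]

In case (c), the same device leaves two copies of each of $U^\kappa,\dots,U^{\kappa^{p-1}}$ and the factor $(1+c)U(x_1)U(x_2)-cU(x_1)^{\kappa^p}U(x_2)^{\kappa^p}$. This factor is the symmetrization of $V_+(x_1)V_-(x_2)$, where
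\[
V_\pm=\frac{\sqrt{1+c}\,U\pm\sqrt c\,U^{\kappa^p}}{\sqrt{1+c}\pm\sqrt c}.
\]
In all three cases, the bounds on $c$ make the chosen functions increase from $0$ to $1$ with $U$.

\emph{(i) implies (iii).} Let $G_1,\dots,G_m$ be the distribution functions of the independent lifetimes. Put $t_0=\sup\{t:\psi(t)>0\}$ and
\[
K(s,t)=\sum_{i=1}^n\psi\big((1-a_i)s+a_it\big).
\]
For $x\le y$, $s=H(x)$ and $t=H(y)$, we have
\[
\mathbb P(X_{n-1:n}\le x,\ X_{n:n}\le y)=K(s,t)-(n-1)\psi(s).
\]
For each $s\in(0,t_0)$, choose $x$ with $H(x)=s$ and put $g_j(s)=G_j(x)$. The $g_j$ are decreasing and their product is $\psi$, so they are positive and continuous. Equating the last probability with its value for the independent sample gives
\begin{equation}\label{fe}
\sum_{j=1}^m\Big(\frac{g_j(t)}{g_j(s)}-1\Big)=\frac{K(s,t)}{\psi(s)}-n,\qquad0<t\le s<t_0.
\end{equation}

\emph{Step 1: $\psi$ is an exponential polynomial on $(0,t_0)$.} We use the classical elimination method for equations of Levi-Civita type. Fix $u\in(0,t_0)$, and choose $0<t_1<s_1<t_0$ with $(1-a_1)s_1+a_1t_1=u$. On a small rectangle around $(s_1,t_1)$, equation (\ref{fe}) writes $K$ as a finite sum of products of a function of $s$ and a function of $t$. For each distinct weight $b\ne a_1$, apply $b\,\partial_s-(1-b)\partial_t$ in the sense of distributions. This operator kills the terms of weight $b$. It differentiates the terms of weight $a_1$ and multiplies them by $b-a_1$. So some distributional derivative $T$ of $\psi$, possibly of order zero, satisfies
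\[
T\big((1-a_1)s+a_1t\big)=\sum_{l=1}^NA_l(s)B_l(t),
\]
where $A_l$ and $B_l$ are distributions.

Let $\chi_\varepsilon$ be a mollifier centred at $t_1$. Choose a unit vector $(\beta_0,\dots,\beta_N)$ such that every $B_l$ annihilates $\sum_k\beta_k\chi_\varepsilon^{(k)}$, and test the identity in $t$ against this function. Let $\varepsilon\to0$ along a sequence for which the unit vectors converge. In the limit, $\sum_k\beta_k(-a_1)^kT^{(k)}=0$ near $u$. Hence $\psi$ is an exponential polynomial near each point of $(0,t_0)$. By analytic continuation, it is the same one throughout. From now on, $\psi$ and $K$ denote the entire extensions.

\emph{Step 2: continuation of the $g_j$.} Choose an open interval $I\subset(0,t_0)$ for which the span of $\{\bm g(s)^{-1}:s\in I\}$ has the least dimension. Every open subinterval has the same span. So the right half of $I$ contains points $s_1,\dots,s_k$ for which the vectors $\bm w_l=\bm g(s_l)^{-1}$ form a basis of it. For $t$ in the left half $I'$, write $\bm g(t)^{-1}=\sum_l\xi_l(t)\bm w_l$, with $\bm\xi$ continuous. Then (\ref{fe}) becomes
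\[
\sum_{j=1}^m\frac{w_{lj}}{\sum_i\xi_i(t)w_{ij}}=R_l(t),\qquad l=1,\dots,k,
\]
where the $R_l$ are entire. The Jacobian with respect to $\bm\xi$ has entries $-\sum_jw_{lj}w_{ij}g_j(t)^2$, so it is negative definite. By the inverse function theorem, $\bm\xi$ is real-analytic on $I'$.

Let $\mathbb K=\mathbb R(R_1,\dots,R_k)$. Since the Jacobian is invertible, every derivation of the field $\mathbb K(\bm\xi)$ that vanishes on $\mathbb K$ is zero. A finitely generated extension with this property is algebraic \citep[Chapter VIII, \S5]{Lang}. Thus the $g_j$ on $I'$ are algebraic over the field of meromorphic functions on $\mathbb C$. Finitely many such functions continue meromorphically to a connected Riemann surface $S$ with a finite branched covering $\pi:S\to\mathbb C$ \citep[\S8]{For}. By the identity theorem,
\begin{equation}\label{feS}
\sum_{j=1}^m\Big(\frac{g_j(\tau)}{g_j(\sigma)}-1\Big)=\frac{K(\pi\sigma,\pi\tau)}{\psi(\pi\sigma)}-n\qquad\text{on }S\times S.
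\end{equation}

\emph{Step 3: zeros and poles.} Fix $\sigma_0\in S$, put $z=\pi\sigma_0$, and take a local coordinate $\zeta$ in which $\pi=z+\zeta^e$. Let $k_j\in\mathbb Z$ be the order of $g_j$ at $\sigma_0$, and let $\nu\ge0$ be the order of $\psi$ at $z$. In (\ref{feS}), give $\sigma$ and $\tau$ the coordinates $\zeta$ and $\rho\zeta$, where $0<\rho<1$, and let $\zeta\to0$. We obtain the identity of Laurent polynomials
\[
\sum_{j=1}^m(\rho^{k_j}-1)=\sum_{i=1}^n\big[(1-a_i+a_i\rho^e)^\nu-1\big].
\]
The left side has integer coefficients. If $\nu\ge2$, the leading coefficient on the right is $\sum_ia_i^\nu\in(0,1)$, which is impossible. If $\nu=0$, all $k_j$ vanish. If $\nu=1$, the right side is $\rho^e-1$, so one $k_j$ equals $e$ and the others vanish. In that case, multiplying (\ref{feS}) by $\psi(\pi\sigma)$ and letting $\sigma\to\sigma_0$ shows that this $g_j$ is a constant multiple of $K(z,\pi(\cdot))$.

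Number the functions so that $g_1,\dots,g_q$ are those having a zero on $S$. They are exponential polynomials in $t$, real on the real axis. The other $g_j$ have neither zeros nor poles. We have proved the following.
\begin{itemize}
\item[(Z1)] The zeros of $\psi$ are simple, and they are exactly the zeros of $g_1\cdots g_q$.
\item[(Z2)] If $j\le q$ and $g_j(z)=0$, then $g_j$ is a constant multiple of $K(z,\cdot)$.
\item[(Z3)] The function $E(s,t)=K(s,t)/\psi(s)-\sum_{j\le q}g_j(t)/g_j(s)$ is entire, since it is locally bounded by (\ref{feS}).
\end{itemize}
If $t_0$ were finite, the differentiability of the generator would make it a multiple zero. Hence $t_0=\infty$, so $\psi>0$ on $[0,\infty)$ and $\psi(t)\to0$ as $t\to+\infty$.

\emph{Step 4: one frequency.} After rescaling, $\psi(t)=P(t)e^{-t}$. If $P$ is constant, we have independence. Otherwise, let $z$ be a zero. By (Z1) and (Z2), $K(z,\cdot)$ has finitely many zeros. Its frequencies are the distinct weights, so Lemma \ref{lemexp}(ii) gives $a_i=1/n$ for all $i$. If $z'\ne z$ is another zero of $\psi$, then $z+n(z'-z)$ is a zero of $K(z,\cdot)$, and hence of $\psi$. Iteration would give infinitely many zeros. Therefore $P(t)=1+ct$. Positivity gives $c>0$, and $(-1)^n\psi^{(n)}(0)\ge0$ gives $c\le1/n$. This is (a).

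From now on, $\psi$ has at least two frequencies, so that $q\ge1$.

\emph{Step 5: the frequencies are real.} Otherwise, take a frequency $\gamma$ with the largest imaginary part, which is positive. Then $\bar\gamma$ is also a frequency, with the conjugate polynomial coefficient. Let $z$ be a zero of $\psi$. In $K(z,\cdot)$, the frequencies $a_n\gamma$ and $a_n\bar\gamma$ arise only from the terms of weight $a_n$. Their polynomials have leading coefficients $Ce^{-(1-a_n)\gamma z}$ and $\bar Ce^{-(1-a_n)\bar\gamma z}$, with $C\ne0$. These have equal moduli, because $K(z,\cdot)$ is a multiple of a real function. It follows that $z$ is real. So all zeros of $\psi$ are negative, contrary to Lemma \ref{lemexp}(ii).

\emph{Step 6: the weights.} Rescale so that $\psi(t)=\sum_{l=0}^LP_l(t)e^{-\gamma_lt}$ with $1=\gamma_0<\cdots<\gamma_L=\kappa$. The smallest and largest frequencies of $K(z,\cdot)$ are $a_1$ and $\kappa a_n$. Their coefficients are nonzero multiples of $P_0((1-a_1)z+a_1t)$ and $P_L((1-a_n)z+a_nt)$. By Lemma \ref{lemexp}(ii), $g_1$ has two distinct zeros. Applying (Z2) to both shows that $P_0$ and $P_L$ are proportional to nontrivial translates of themselves, so they are constants. Thus every $g_j$ with $j\le q$ has extreme frequencies $a_1$ and $\kappa a_n$, with constant coefficients.

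Fix a real $u$. The function
\[
s\longmapsto E(s,s-u)=\sum_{i=1}^n\frac{\psi(s-a_iu)}{\psi(s)}-\sum_{j\le q}\frac{g_j(s-u)}{g_j(s)}
\]
is an entire quotient of exponential polynomials, so it has order at most one. It has finite limits along the rays $\arg s=\pm\pi/4$ and $\arg s=\pm3\pi/4$. By the Phragm\'en--Lindel\"of principle it is bounded, and hence constant. Evaluating the limits on the two pairs of rays gives
\begin{equation}\label{Econst}
E(s,s-u)=\sum_ie^{a_iu}-qe^{a_1u}=\sum_ie^{\kappa a_iu}-qe^{\kappa a_nu}.
\end{equation}
If $\mu(b)$ denotes the number of weights equal to $b$, this says that
\[
\mu(b)-\mu(b/\kappa)=q\,1\{b=a_1\}-q\,1\{b=\kappa a_n\}.
\]
Summing over $b,b/\kappa,b/\kappa^2,\dots$ shows that the weights are $a_1,a_1\kappa,\dots,a_1\kappa^{p-1}$, each repeated $q$ times, where $pq=n$. Since they sum to one,
\begin{equation}\label{width}
\kappa a_n-a_1=(\kappa-1)/q.
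\end{equation}

\emph{Step 7: the generator.} Let $\tilde\psi(s)$ and $\tilde g_j(s)$ be the constant multiples of $e^s\psi(s)$ and $e^{a_1s}g_j(s)$ that tend to $1$ as $s\to+\infty$. By (\ref{Econst}), $E(s,t)=\sum_{i>q}e^{a_i(s-t)}$. Multiplying this by $e^{a_1(t-s)}$ and letting $t\to+\infty$ gives the first identity below. Differentiating it in $t$ at $t=s$, and then integrating, gives the second:
\[
\sum_{j\le q}\frac1{\tilde g_j}=\frac q{\tilde\psi},\qquad\prod_{j\le q}\tilde g_j=\tilde\psi.
\]
Hence, for large real $s$,
\[
\sum_{j\le q}\Big(\frac1{\tilde g_j}-1+\log\tilde g_j\Big)=q\Big(\frac1{\tilde\psi}-1\Big)+\log\tilde\psi.
\]
The $\tilde g_j(s)$ are real, so Taylor's formula gives
\begin{equation}\label{squares}
\big(\tfrac12+o(1)\big)\sum_{j\le q}(\tilde g_j-1)^2=\big(q-1+o(1)\big)(1-\tilde\psi),\qquad s\to+\infty.
\end{equation}
The smallest frequency of $1-\tilde\psi$ is $\delta=\gamma_1-1$. By (\ref{squares}), every frequency of $\tilde g_1-1$ is therefore at least $\delta/2$.

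Suppose that $L\ge2$. Then $a_1\gamma_1<a_1\kappa$, so the frequency $a_1\gamma_1$ of $K(z,\cdot)$ arises only from the terms of weight $a_1$ and is not cancelled. Thus $a_1\delta\ge\delta/2$, which contradicts $a_1\le1/n\le1/3$. So $L=1$ and $\delta=\kappa-1$, and $\psi(t)=(1+c)e^{-t}-ce^{-\kappa t}$ with $c\ne0$ and $c>-1$. The inequality $(-1)^n\psi^{(n)}(0)\ge0$ gives $c\le1/(\kappa^n-1)$.

Finally, (\ref{width}) shows that $\delta/q$ is a frequency of $\tilde g_1-1$, so $q\le2$. If $q=1$, we have (b). If $q=2$, then (\ref{squares}) gives $\tilde\psi(s)\le1$ for large $s$. Hence $c>0$, and we have (c).
\end{proof}

Cases (b) and (c) have unequal weights. This leaves a single family for homogeneous samples.

\begin{corollary}
Let $n\ge3$ lifetimes have a common continuous marginal and an Archimedean copula. Their top-$2$ law is that of some independent sample if and only if the generator is, up to scale, $(1+ct)e^{-t}$ with $0\le c\le1/n$.
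\end{corollary}

\begin{example}
Let $U$ be a continuous ELS distribution function. Take three components with generator $(1+t/3)e^{-t}$ and common marginal $U(1-\frac13\log U)$. Their ordered failure times have the same joint law as those of three independent components with distribution functions $U$, $U$ and $U(1-\log U)$. No amount of unlabelled failure data separates these two $2$-out-of-$3$ systems.

In contrast, the generators $\exp\{(1-e^t)/a\}$ and $\exp(-t^{1/\eta})$, $\eta>1$, used by \citet{DK} do not appear in Theorem \ref{th2}(iii). Neither do the Clayton and Frank generators. For these, in every dimension $n\ge3$ in which they are valid and for all weights in (\ref{model}), no independent sample has the same top-$2$ law.
\end{example}

\section{Conclusion}
For independent continuous lifetimes with a common left endpoint, the least number of upper order statistics whose joint law always determines the components is $\lfloor n/2\rfloor+1$, except that it is $3$ when $n=3$. For Archimedean samples of size $n\ge3$ with proportional marginals, the largest and second-largest order statistics separate dependence from heterogeneity outside three explicit families. Within those families, even the full ordered sample cannot separate them. We have not determined whether fewer order statistics suffice for analytic distributions, nor have we classified Archimedean samples whose marginals are not proportional.

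\end{document}
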